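# Sample size and the geometry of the decision space in decision theoretic PAC learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Haussler's decision theoretic model, a loss class of pseudo dimension $d$ can be learned to accuracy $\alpha$ in the metric $d_\nu$ from $O((d\log(1/\nu)+\log(1/\delta))/\alpha^2\nu)$ examples. We ask how much of the factor $\log(1/\nu)$ is needed when the learner may return any decision rule, and how the answer depends on the decision space. For actions in $\mathbb R^q$, the factor can be replaced by $\log(q+2)$ if the loss is convex, and by $q$ if the loss is quasi-convex. For an abstract decision space it can be replaced by a Helly number of the loss. In each of the three cases, taking the smaller of the old and new factors gives the worst case sample size up to a universal constant. In particular, no logarithm is needed for any bounded quasi-convex loss on the real line.

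## 1 Introduction

Haussler [9] extended the PAC model from classification to problems in which the learner chooses actions and is charged by an arbitrary bounded loss function. His bounds in terms of the pseudo dimension see the actions only through the losses that the hypotheses incur. But a learner can also take actions that no hypothesis recommends, for instance by compromising between several recommendations. Here we determine how many examples this freedom saves.

### 1.1 The question

Let $X$ be an instance space, $Y$ an outcome space, $A$ a decision space and $l:Y\times A\to[0,1]$ a loss function. A *rule* is a function $h:X\to A$. Its risk under a distribution $P$ on $X\times Y$ is $\mathbf{er}_P(h)=\mathbf E\,l(y,h(x))$. Given a hypothesis space $\mathcal H$ of rules, let $\tau=\inf_{h\in\mathcal H}\mathbf{er}_P(h)$. Let $l_{\mathcal H}$ be the class of functions $(x,y)\mapsto l(y,h(x))$ with $h\in\mathcal H$, and let $\mathbf{dim_P}$ denote pseudo dimension.

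A learner receives $m$ independent examples, may toss coins, and returns a rule $\hat h$, which need not lie in $\mathcal H$. For every $P$, we require that with probability at least $1-\delta$,

$$\mathbf{er}_P(\hat h)-\tau\le\alpha\,(\nu+\mathbf{er}_P(\hat h)+\tau).\tag{1}$$

That is, the risk is either below $\tau$ or within $\alpha$ of it in the metric $d_\nu(r,s)=|r-s|/(\nu+r+s)$.

Li, Long and Srinivasan [12], sharpening the bound of [9], showed that if $\mathbf{dim_P}(l_{\mathcal H})\le d$, then

$$O\left(\frac{d\ln(1/\nu)+\ln(1/\delta)}{\alpha^2\nu}\right)\tag{2}$$

examples give uniform convergence to accuracy $\alpha$ in $d_\nu$. So this many suffice for (1), by empirical risk minimization. In classification, $\ln(1/\nu)$ can be removed by voting. A vote is an operation on actions, and in the general model the loss dictates which such operations are available. Our question is what takes the place of $\ln(1/\nu)$ for other decision spaces.

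### 1.2 Summary of results

A loss is *convex* (*quasi-convex*) *in dimension $q$* if $A$ is a convex subset of $\mathbb R^q$ and every $l(y,\cdot)$ is convex (has convex sublevel sets). For abstract decision spaces we use the following notion.

**Definition 1** *The* Helly number *of $l$ is the least $k$ such that for any actions $a_0,\dots,a_k$ there is an action $a$ for which, at every outcome $y$, $l(y,a)$ is at most the second largest of $l(y,a_0),\dots,l(y,a_k)$.*

For finite $A$ this is the usual Helly number of the sublevel sets. For the discrete loss it is at most 2, by majority vote. For a quasi-convex loss in dimension $q$ it is at most $q+1$. Indeed, by Radon's theorem any $q+2$ actions split into two groups whose convex hulls share a point, and at each outcome one group omits the worst action.

For a family of losses, let $m(d,\alpha,\nu,\delta)$ be the least sample size that suffices for every loss in the family and every $\mathcal H$ with $\mathbf{dim_P}(l_{\mathcal H})\le d$.

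**Theorem 1** *Let $d,q\ge1$, $k\ge2$, $0<\alpha\le1/64$, $0<\nu\le1/4$ and $0<\delta\le1/8$. Then, with universal constants,*

$$m(d,\alpha,\nu,\delta)=\Theta\left(\frac{d\,\min\{\kappa,\ \ln(1/\nu)\}+\ln(1/\delta)}{\alpha^2\nu}\right),$$

*where*

1. *$\kappa=k$ for the losses of Helly number at most $k$,*
2. *$\kappa=q+1$ for the quasi-convex losses in dimension $q$, and*
3. *$\kappa=\ln(q+2)$ for the convex losses in dimension $q$.*

### 1.3 Relation to earlier work

For noise-free binary classification the logarithm was removed by Hanneke [7], following Simon [17]. Bagging [11] and the majority of three consistent hypotheses [1,16] are now known to be optimal as well. For binary classification with arbitrary noise, Hanneke, Larsen and Zhivotovskiy [8] found the optimal excess risk for most values of $\tau$, and Mathiasen, Qian and Zhivotovskiy [13] found it for all $\tau$. Theorem 4 below extends that bound, by a different method, to every loss of bounded Helly number.

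The closest work is that of Bousquet, Hanneke, Moran and Zhivotovskiy [3], who showed that a Helly number governs the logarithm in proper learning. The idea of rounding a nearly unanimous vote to a legal output comes from their paper. Their setting is the case of ours in which $X$ is a single point, $A$ is the concept class and $\tau=0$. For projection number $k$ they obtain $O(k^2(d\log k+\log(1/\delta))/\epsilon)$. The Helly number of the corresponding loss is at most $k$, so Theorem 4 gives $O((kd+\log(1/\delta))/\epsilon)$, and it also allows noise. Our lower bound that is linear in $k$ uses actions outside the hypothesis space, and we do not claim it for proper learning.

Other borrowed ideas are credited where they are used.

### 1.4 Overview of the methods

Section 2 turns a mixture of hypotheses into one rule that ignores losses suffered by a small minority of the mixture. Section 3 contains the main new argument. It shows that a mixture whose members overlap little can be reweighted so that the losses which cannot be ignored have small measure, even if that measure is unknown. Section 4 shows that bagging produces such a mixture when $\tau=0$, and section 5 removes this assumption. The lower bounds are in section 6. Standard tools are collected in the appendix as (A1)–(A3).

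### 1.5 Notational conventions

The letters $C$ and $c$ denote positive universal constants that may change from line to line. To avoid measure theoretic complications, we take $\mathcal H$ to be countable, and assume that the loss, the hypotheses and the choices of combined actions are measurable.

Let $Z=(X\times Y\times[0,1])\cup\{\bot\}$, where $\bot$ is a dummy point. The *loss set* of a rule $h$ is

$$[h]=\{(x,y,t):t<l(y,h(x))\}.$$

The learner attaches an independent uniform $t$ to each example, and we also write $P$ for the resulting distribution on $Z$. Thus $P([h])=\mathbf{er}_P(h)$. The class $\mathbf F=\{[h]:h\in\mathcal H\}$ has Vapnik-Chervonenkis dimension $\mathbf{dim_P}(l_{\mathcal H})\le d$. We fix one hypothesis for each member of $\mathbf F$.

A *mixture* is a finitely supported distribution $\mu$ on $\mathbf F$. We write $\mu(z)$ for the probability that a set drawn from $\mu$ contains $z$.

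## 2 Combining actions

We treat two cases in parallel.

- In the *Helly case*, $l$ has Helly number at most $k$, $\kappa=k$ and $\psi(s)=\mathbf 1\{s\ge1/k\}$. This includes quasi-convex losses, with $k=q+1$.
- In the *convex case*, $l$ is convex in dimension $q$, $\kappa=\ln(q+2)$ and $\psi(s)=\min(1,2s)\,\mathbf 1\{s\ge 1/(2q+2)\}$.

The next lemma is a variant of Rado's centerpoint theorem [14].

**Lemma 1** *For any actions $a_1,\dots,a_N$ and any probability distribution $w$ on $\{1,\dots,N\}$, there is an action $a$ such that for all $y$,*

$$l(y,a)\le\int_0^1\psi\big(w\{i:l(y,a_i)>t\}\big)\,dt.$$

Proof. In the Helly case, call a set $E$ of indices light if $w(E)<1/k$. Say that $a$ *ignores* $E$ if $l(y,a)\le\max_{i\notin E}l(y,a_i)$ for all $y$. We show by induction on $r$ that any light sets $E_1,\dots,E_r$ are ignored by a common action.

If $r\le k$, take $a_i$ with $i$ outside their union. Otherwise, for $1\le j\le k+1$ choose $b_j$ ignoring all the sets except possibly $E_j$, and apply Definition 1 to $b_1,\dots,b_{k+1}$. Each set is ignored by all but at most one of the $b_j$, and hence by the resulting action.

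Now let $a$ ignore every light set. If $\{i:l(y,a_i)>t\}$ is light, then $l(y,a)\le t$. Integrating over $t$ gives the claim.

In the convex case, call $E$ light if $w(E)<1/(2q+2)$. Let $K_E\subset A$ be the convex set of all points $\sum_i w_i'a_i$, where $w'$ is a probability vector that satisfies $w'\le2w$ and vanishes on $E$. For any $q+1$ or fewer light sets, conditioning $w$ on the complement of their union gives a point common to their sets $K_E$. By Helly's theorem, some $a$ lies in $K_E$ for every light $E$.

Given $y$, let $E$ be the largest light set among the nested sets $\{i:l(y,a_i)>t\}$, and let $w'$ represent $a$ as a point of $K_E$. By convexity,

$$l(y,a)\le\sum_iw_i'\,l(y,a_i)=\int_0^1w'\{i:l(y,a_i)>t\}\,dt,$$

and the integrand is at most $\psi(w\{i:l(y,a_i)>t\})$. □

Given a mixture $\mu$, let $h_\mu$ be the rule obtained by applying Lemma 1 at each $x$ to the actions that the hypotheses in $\mu$ recommend. Since $0\le\psi\le1$, for every $s\in[0,1]$,

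$$(l(y,h_\mu(x))-s)_+\le\int_s^1\psi(\mu(x,y,t))\,dt.$$

Taking $s$ to be the loss of a hypothesis and averaging over $(x,y)$, we get

$$P([h_\mu]\setminus f)\le\int_{Z\setminus f}\psi(\mu(z))\,dP(z)\qquad\text{for all } f\in\mathbf F.\tag{3}$$

So our task is to find mixtures for which $\psi(\mu)$ has a small integral.

## 3 Mixtures whose members overlap little

**Definition 2** *Let $Q$ be a finite measure on $Z$ and let $D>0$. A mixture $\pi$ is* $D$-dispersed *for $Q$ if $\mathbf E\exp Q(f\cap f')\le e^D$, where $f$ and $f'$ are drawn independently from $\pi$.*

Revealing information about $f$ can increase the expected overlap, but only by the amount revealed.

**Lemma 2** *Let $\pi$ be $D$-dispersed for $Q$, and let $\mathcal G$ be a partition of its support, with entropy $\mathrm{Ent}(\mathcal G)$ under $\pi$. Draw $f$ from $\pi$, let $\mu$ be $\pi$ conditioned on the cell of $f$, and draw $f'$ from $\mu$. Then*

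$$\mathbf E\int\mu^2\,dQ=\mathbf E\,Q(f\cap f')\le \mathrm{Ent}(\mathcal G)+D.$$

Proof. Given the cell, $f$ and $f'$ are independent with law $\mu$. This gives the equality. By Jensen's inequality,

$$\mathbf E\,Q(f\cap f')-\mathrm{Ent}(\mathcal G)\le\ln\mathbf E\big[\pi(\text{cell of }f)\,e^{Q(f\cap f')}\big].$$

The last expectation is the sum of $\pi(\{f\})\pi(\{f'\})e^{Q(f\cap f')}$ over pairs in a common cell, so it is at most $e^D$. □

In the convex case no reweighting is needed.

**Lemma 3** *If $\pi$ is $D$-dispersed for $Q$ and $0<\theta\le1$, then $\int_{\{\pi\ge\theta\}}\pi\,dQ\le C(D+d\ln(e/\theta))$.*

Proof. Let $R=\{z:\pi(z)\ge\theta\}$. Lemma 2 for the trivial partition gives $Q(R)\le D/\theta^2$. By (A2) there is a partition $\mathcal G$ of entropy at most $Cd\ln(e+\theta^{-2})$ such that $Q((f\triangle f')\cap R)\le D$ within each cell. With $f,f'$ as in Lemma 2,

$$\int_R\pi\,dQ=\mathbf E\,Q(f\cap R)\le\mathbf E\,Q(f\cap f')+D\le\mathrm{Ent}(\mathcal G)+2D.\qquad\square$$

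In the Helly case, Lemma 3 and Markov's inequality give only $Q\{\pi\ge1/k\}\le Ck(D+d\ln k)$. To do better, we reveal a random member of the mixture in about $k$ stages and average the successive posteriors. Revealing a few values to make a distribution well behaved is a familiar device (see e.g. [15]). What matters here is the schedule. A point whose posterior probability reaches $4^{-s}$ may wait $2^s$ stages before it is examined. Examining points of small probability is expensive, but on this schedule it is done rarely.

**Lemma 4** *If $\pi$ is $D$-dispersed for $Q$, then there is a mixture $\mu$ on the support of $\pi$ with $Q\{\mu\ge1/k\}\le C(dk+D)$.*

Proof. Let $L$ be the least power of two with $L\ge6k$. For $2^s\le L$, the *intervals of scale $s$* are the $L2^{-s}$ consecutive blocks of length $2^s$ in $\{1,\dots,L\}$.

*The construction.* Draw $f$ from $\pi$. We define successively finer partitions $\mathcal G_1,\dots,\mathcal G_L$ of the support, with $\mathcal G_1$ trivial. Let $\mu_j$ be $\pi$ conditioned on the cell of $\mathcal G_j$ that contains $f$. For $s\ge0$, let $T_s(z)$ be the first $j$ with $\mu_j(z)\ge4^{-s}$, or $\infty$ if there is none. For an interval $I$ of scale $s$, put

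$$W_I=\{z:T_{s'}(z)\in I\text{ for some }s'\le s\}.$$

This set is determined by the cell of $f$ at time $\max I$.

To form $\mathcal G_{j+1}$, treat each cell of $\mathcal G_j$ as follows. For each interval $I$ with $\max I=j$, take the partition given by (A2) with $W=W_I$ and $\eta=d2^{-s}$, where $s$ is the scale of $I$. Split the cell according to all of these partitions.

Let $U_j=\bigcup_{\max I<j}W_I$. If $I'\subset I$ then $W_{I'}\subset W_I$. So only the maximal intervals inside $\{1,\dots,j-1\}$ are needed in this union, and these have distinct scales. Hence every $f'$ in the support of $\mu_j$ satisfies

$$Q((f\triangle f')\cap U_j)\le\sum_{s\ge0}d2^{-s}=2d.\tag{4}$$

*The information revealed.* Let $\Gamma=\mathbf E\int\mu_L^2\,dQ$, which is finite. For each $z$ the sequence $\mu_j(z)$ is a martingale, so Doob's inequality gives

$$\mathbf{Pr}(T_s(z)\le L)\le16^s\,\mathbf E\,\mu_L(z)^2.$$

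A point $z$ lies in at most $s+1$ of the sets $W_I$ of scale $s$, and in none unless $T_s(z)\le L$. Therefore

$$\sum_{I\text{ of scale }s}\mathbf E\,Q(W_I)\le(s+1)16^s\,\Gamma.$$

By the chain rule for entropy, (A2) and the concavity of the logarithm,

$$\begin{aligned}\mathrm{Ent}(\mathcal G_L)&\le Cd\sum_s\ \sum_{I\text{ of scale }s}\mathbf E\ln\Big(e+\frac{2^sQ(W_I)}{d}\Big)\\&\le Cd\sum_s L2^{-s}\ln\Big(e+\frac{(s+1)64^s\,\Gamma}{dL}\Big)\ \le\ CdL\ln\Big(e+\frac{\Gamma}{dL}\Big).\end{aligned}$$

Lemma 2 now gives $\Gamma\le D+CdL\ln(e+\Gamma/(dL))$, and hence

$$\Gamma\le C(dL+D).\tag{5}$$

*The weight a point collects before it is examined.* We claim that for every $z$,

$$\sum_{j:\,z\notin U_j}\mu_j(z)\le5.\tag{6}$$

Assign to each nonzero term the least $s$ with $\mu_j(z)\ge4^{-s}$, so that $T_s(z)\le j$. At most $2^s$ terms are assigned to $s$. This is trivial if $2^s>L$. Otherwise let $I$ be the interval of scale $s$ containing $T_s(z)$. Then $z\in W_I$, so $z\notin U_j$ forces $j\in I$. The sum is thus at most $1+\sum_{s\ge1}2^s4^{1-s}=5$.

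*The mixture.* Let $\mu=\frac1L\sum_j\mu_j$. If $\mu(z)\ge1/k$ then $\sum_j\mu_j(z)\ge6$, so (6) gives

$$\sum_j\mu_j(z)\mathbf 1\{z\in U_j\}\ge1.$$

By (4), the points outside $f$ with this property have measure at most $\sum_j\int_{U_j\setminus f}\mu_j\,dQ\le2dL$. The points inside $f$ with this property lie in $U_L$. For $f'$ drawn from $\mu_L$, (4) gives $Q(f\cap U_L)\le Q(f\cap f')+2d$. Consequently

$$\mathbf E\,Q\{\mu\ge1/k\}\le2dL+\Gamma+2d.$$

By (5) and $L<12k$, some outcome of $f$ gives the required mixture. □

This construction uses $Q$, which the learner will not know. However, dispersion is a convex condition on $Q$, and this lets us dispense with that knowledge.

**Theorem 2** *For every mixture $\pi$ and $D>0$ there is a finitely supported distribution $\lambda$ on mixtures such that*

$$\mathbf E_{\mu\sim\lambda}\int\psi(\mu)\,dQ\le C(\kappa d+D)$$

*simultaneously for all $Q$ for which $\pi$ is $D$-dispersed.*

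Proof. In the convex case, put all the mass of $\lambda$ on $\pi$ and use Lemma 3.

In the Helly case, the sets in the support of $\pi$ cut their union into finitely many atoms, and only the masses of these atoms matter. The mass vectors for which $\pi$ is $D$-dispersed form a closed convex set. It is bounded because of the terms $f=f'$ in Definition 2.

Consider the game in which one player chooses such a vector $Q$, the other chooses one of the finitely many sets $\{\mu\ge1/k\}$ with $\mu$ on the support of $\pi$, and the payoff is the measure of that set. The payoff is linear in $Q$, and by Lemma 4 every $Q$ has a reply with payoff at most $C(dk+D)$. The minimax theorem supplies $\lambda$. □

## 4 Learning when some hypothesis has no loss

The next lemma is a form of the theorem of Rawal and Zhivotovskiy [16]. We prove it in section 8.2 for completeness.

**Lemma 5** *Let $S,S'$ be independent samples of size $m$ from a distribution $P'$ on $Z$. Let $S\mapsto f_S\in\mathbf F$ be a map such that almost surely $f_S$ contains no point of $S$. Then $\mathbf E\exp(c_0mP'(f_S\cap f_{S'}))\le2e^d$, for a universal $c_0\in(0,1/2]$.*

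**Theorem 3** *There is a randomized procedure that takes $u\ge1$ and $2m$ points of $Z$, returns at most $3u$ mixtures, and has the following property. Suppose the points are drawn independently from $P'$, and $P'(f)=0$ for some $f\in\mathbf F$. Then with probability at least $1-2e^{-u}$, one of the returned mixtures satisfies*

$$\int\psi(\mu)\,dP'\le C_1\frac{\kappa d+u}{m},$$

*where $C_1\ge1$ is universal.*

Proof. Arrange the points in $m$ pairs. Each $\omega\in\{0,1\}^m$ selects one point from every pair. Let $f_\omega$ be the first member of $\mathbf F$, in a fixed enumeration, that contains none of the selected points. If there is none, use a fixed member. Let $\pi$ be the law of $f_\omega$ for uniform $\omega$, and put $Q=(c_0m/4)P'$.

Suppose $\omega$ and $\omega'$ differ in $m'\ge m/4$ places. Given the points that both select, $f_\omega$ and $f_{\omega'}$ are the values of one map at two independent samples of size $m'$. So Lemma 5 gives $\mathbf E\exp Q(f_\omega\cap f_{\omega'})\le2e^d$. By Hoeffding's inequality the remaining pairs $(\omega,\omega')$ form a fraction at most $e^{-m/8}$, and for them $\exp Q(f_\omega\cap f_{\omega'})\le e^{m/8}$.

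The average over all pairs therefore has expectation at most $2e^d+1\le e^{d+1}$. By Markov's inequality, $\pi$ is $(d+1+u)$-dispersed for $Q$ with probability at least $1-e^{-u}$.

The procedure applies Theorem 2 with $D=d+1+u$ and returns $\lceil2u\rceil$ independent draws from $\lambda$. When $\pi$ is dispersed, each draw is within twice the bound of Theorem 2 with probability at least $1/2$. All of them fail with probability at most $e^{-u}$. □

## 5 Upper bounds on sample size

We now allow any $P$. Fix $f^*\in\mathbf F$. If we could erase the examples that fall in $f^*$, Theorem 3 would apply. Trying every possible erasure, as in the reduction of Hopkins, Kane, Lovett and Mahajan [10], produces so many candidates that the logarithm returns. Instead we try every erasure only inside a current approximation $g$ to $f^*$. Elsewhere we erase at random, in the manner of Clarkson and Shor [5].

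**Lemma 6** *Let a set $g\subset Z$ and numbers $0<r\le1$, $\rho\ge r$ and $u\ge1$ be given, and put $B=\kappa d+u$. From at most $CB/r$ examples one can form, without knowing $f^*$, a list of at most $\exp(CB\ln(e\rho/r))$ rules with the following property. If $P(g)\le\rho$ and $P(f^*\setminus g)\le r$, then with probability at least $1-5e^{-u}$ some listed rule $h$ has $P([h]\setminus f^*)\le r/2$.*

Proof. Let $m=\lceil4C_1B/r\rceil$ and draw $z_1,\dots,z_{2m}$. If more than $4m\rho+u$ of them lie in $g$, return the empty list. Otherwise draw $\lceil u2^{4mr+u}\rceil$ independent uniform vectors $\xi\in\{0,1\}^{2m}$.

For each such $\xi$, and each index set of the form $E=\{i:z_i\in f\cap g\}$ with $f\in\mathbf F$, replace $z_i$ by $\bot$ whenever $i\in E$ or $\xi_i=0$. Run the procedure of Theorem 3 on the result, and list $h_\mu$ for each returned $\mu$. Since $mr\le CB$, Sauer's lemma gives the stated bound on the length of the list.

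A binomial variable of mean at most $M$ exceeds $2M+u$ with probability at most $e^{-u}$. So with probability at least $1-2e^{-u}$, at most $4m\rho+u$ points lie in $g$ and at most $4mr+u$ lie in $f^*\setminus g$. Imagine the sequence of vectors $\xi$ continued indefinitely, and let $\xi^*$ be the first that vanishes at every $i$ with $z_i\in f^*\setminus g$. On the event just described, $\xi^*$ is among the vectors actually drawn, except with probability $e^{-u}$.

Consider the run that uses $\xi^*$ and $E=\{i:z_i\in f^*\cap g\}$. It erases every point of $f^*$, and erases each other point independently with probability $1/2$. Its input is therefore an independent sample from the distribution $P'$ with $P'(W)=P(W\setminus f^*)/2$ for sets $W$ not containing $\bot$. In particular $P'(f^*)=0$. By Theorem 3 and (3), with probability at least $1-2e^{-u}$ this run returns a $\mu$ with

$$P([h_\mu]\setminus f^*)\le2\int\psi(\mu)\,dP'\le2C_1B/m\le r/2.\qquad\square$$

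Iterating the lemma gives a tree of candidates, from which we select by a form of chaining [6].

**Theorem 4** *In the Helly case and in the convex case, there is a learner that, given $m$ examples and $0<\delta<1$, returns with probability at least $1-\delta$ a rule with*

$$\mathbf{er}_P(\hat h)\le\tau+C\left(\sqrt{\frac{\tau\,(\kappa d+\ln(1/\delta))}{m}}+\frac{\kappa d+\ln(1/\delta)}{m}\right).$$

Proof. Split the sample into four blocks of size $n=\lfloor m/4\rfloor$. Let $u\ge1$ and $B=\kappa d+u$. Let $b$ be a sufficiently large universal constant, chosen after the constants in the sample and list sizes below. We may assume $n\ge bB$, since otherwise the bound is trivial. Fix $f^*\in\mathbf F$ with $\tau^*:=P(f^*)\le\tau+1/n$. We identify rules with their loss sets.

*Finding the scale.* Call $r\in\{1,\frac12,\frac14,\dots\}$ admissible if $r\ge bB/n$. For each admissible $r$, apply Lemma 6 to the first block with $g=\emptyset$ and $\rho=r$. This gives a list of at most $e^{CB}$ rules. Add an arbitrary rule to the list for $r=1$. Let $r_0$ be the least admissible $r$ whose list contains a rule of empirical risk at most $3r$ on the second block, and let $g_0$ be such a rule.

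Apply (A3) with $x=nr/6$ to every rule in the list for $r$. The total probability of failure is at most $\sum_r2e^{CB-nr/6}\le e^{-u}$. Barring failure, $P(g_0)\le7r_0$.

Let $r^*$ be the least admissible $r\ge\tau^*$. Except with probability $5e^{-u}$, its list contains a rule of risk at most $3r^*/2$, and hence of empirical risk at most $3r^*$. Then $r_0\le r^*$, and $\rho=\min(1,7r_0)$ satisfies

$$P(g_0)\le\rho,\qquad bB/n\le\rho\le14(\tau^*+bB/n).\tag{7}$$

*Growing the tree.* Let $J\ge0$ be the largest integer with $4^J\le n\rho/(bB)$, and put $\rho_j=2^{-j}\rho$. The root of the tree is $g_0$. The children of a node $g$ at depth $j<J$ are the rules listed by Lemma 6 for $g$, with $(\rho_j,2\rho,u+j)$ in place of $(r,\rho,u)$. All nodes at one depth use the same fresh portion of the third block. The number of examples needed is at most

$$\sum_{j<J}C(B+j)2^j/\rho\le CB4^J/\rho\le n.$$

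The number of edges from depth $j$ to depth $j+1$ is at most $\exp(C(j+1)^3B)$.

For the analysis we follow a path $g_0,g_1,\dots$ with $P(g_j\setminus f^*)\le\rho_j$, stopping when $P(g_j)\le\tau^*$ or $j=J$. Suppose it has not stopped at $g_j$. Then $P(f^*\setminus g_j)<P(g_j\setminus f^*)\le\rho_j$. Also $\tau^*<P(g_0)\le\rho$, so $P(g_j)\le\tau^*+\rho_j\le2\rho$. Lemma 6 therefore supplies $g_{j+1}$, except with probability $5e^{-u-j}$. We call this the *good path*. Along it, $P(g_{j+1}\setminus g_j)\le3\rho_j/2$.

*Choosing a node.* Let $\hat P$ be the empirical distribution of the fourth block. Keep an edge from $g$ at depth $j$ to its child $g'$ if $\hat P(g'\setminus g)\le3\rho_j$. Give each edge the true and empirical lengths

$$\Delta=\max\{P(g')-P(g),\,-\rho_j\},\qquad\hat\Delta=\max\{\hat P(g')-\hat P(g),\,-\rho_j\}.$$

Let $V(g)$ and $\hat V(g)$ be the sums of these lengths from the root to $g$. The learner returns a node $\hat g$ that minimizes $\hat V$ among those reachable by kept edges.

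For every edge leaving depth $j$, apply (A3) to the sets $g'\setminus g$ and $g\setminus g'$ and to the function $\mathbf 1_{g'}-\mathbf 1_g$, with $x_j=C(j+1)^3B$. For a suitable $C$ the total probability of failure is at most $e^{-u}$. Since $B/n\le\rho4^{-j}/b$, we have $x_j/n\le\rho_j/6$. Hence each of the two sets $W$ satisfies

$$|\hat P(W)-P(W)|\le P(W)/2+\rho_j/2.$$

It follows that the good path is kept, and that $P(g'\setminus g)\le7\rho_j$ on every kept edge.

Consider a kept edge. If $P(g\setminus g')>9\rho_j$, then $\hat P(g\setminus g')>4\rho_j$, and so $\Delta=\hat\Delta=-\rho_j$. Otherwise $P(g\triangle g')\le16\rho_j$, and (A3) gives $|\hat\Delta-\Delta|\le7\sqrt{\rho_jx_j/n}$. Summing over $j$, we find that $|\hat V-V|\le C\sqrt{\rho B/n}$ at every reachable node.

Let $g^\dagger$ be the last node of the good path. An edge of that path can be affected by the truncation at $-\rho_j$ only if $P(g_{j+1})<P(g_j)-\rho_j\le\tau^*$. In that case it is the last edge, and $P(g_0)+V(g^\dagger)=P(g_j)-\rho_j\le\tau^*$. If no edge is affected, then $P(g_0)+V(g^\dagger)=P(g^\dagger)\le\tau^*+\rho_J$. In both cases,

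$$P(\hat g)\le P(g_0)+V(\hat g)\le\tau^*+\rho_J+C\sqrt{\rho B/n}.$$

Now use $\rho_J\le2\sqrt{b\rho B/n}$ and (7). The total probability of failure is at most $Ce^{-u}$, so we may take $u=\ln(C/\delta)$. □

When $m\ge C(\kappa d+\ln(1/\delta))/(\alpha^2\nu)$ with $C$ large, the excess risk in Theorem 4 is at most $\alpha(\nu+\tau)$, which implies (1). Together with (2), this proves the upper bounds of Theorem 1.

For real actions, the bound can be stated in terms of $\mathcal H$ itself.

**Corollary 1** *If $A$ is an interval and $l$ is quasi-convex, then (1) can be achieved with*

$$O\left(\frac{\mathbf{dim_P}(\mathcal H)+\ln(e/\delta)}{\alpha^2\nu}\right)$$

*examples.*

Proof. The Helly number is at most 2. Let $d'=\max(1,\mathbf{dim_P}(\mathcal H))$. The condition $l(y,h(x))\le t$ says that $h(x)$ lies in an interval determined by $(y,t)$. Applying Sauer's lemma to each endpoint, $\mathbf F$ has at most $(eN/d')^{2d'}$ traces on $N\ge d'$ points. This is less than $2^N$ for $N=10d'$, so $\mathbf{dim_P}(l_{\mathcal H})<10d'$. □

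The corollary covers the losses $|a-y|^p$ for all $p>0$ and logistic regression on a bounded range, after the loss is scaled to $[0,1]$. These are among the examples of section 5 of [9]. The mean squared and bounded cross entropy losses that [9] uses for nets with $q$ outputs fall under the convex case, so the factor multiplying $\mathbf{dim_P}(l_{\mathcal H})$ is $O(\ln(q+2))$.

## 6 Lower bounds on sample size

Both lower bounds use the same reduction to testing. Let $\alpha,\nu,\delta$ be as in Theorem 1 and put $\gamma=32\alpha\le1/2$. We write $\mathrm{Ham}$ for Hamming distance and $\mathrm{KL}$ for relative entropy.

**Lemma 7** *Let $N\ge2$, and let $P_\sigma$, for $\sigma\in\{1,\dots,N\}^M$, be distributions with optimal risks $\tau_\sigma\le\nu$ and with $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le4\nu\gamma^2$. Suppose that to each rule $h$ one can assign a word $\hat\sigma$ such that for all $\sigma$,*

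$$\mathbf{er}_{P_\sigma}(h)-\tau_\sigma\ge\frac{\nu\gamma}{2M}\,\mathrm{Ham}(\hat\sigma,\sigma).$$

*Then every learner needs $m\ge c\,(M\ln N+\ln(1/\delta))/(\alpha^2\nu)$ examples.*

Proof. Condition (1) implies an excess risk of at most $3\alpha\nu/(1-\alpha)\le4\alpha\nu$, and hence $\mathrm{Ham}(\hat\sigma,\sigma)\le M/4$. So the learner distinguishes two words that differ in every place. The Bretagnolle-Huber inequality gives $2\delta\ge\frac12e^{-4m\nu\gamma^2}$. Therefore

$$4m\nu\gamma^2\ge\ln\frac1{4\delta}\ge\max\Big\{\ln2,\ \frac13\ln\frac1\delta\Big\}.$$

By the Chernoff bound, a Hamming ball of radius $M/4$ contains a fraction at most $N^{-M/8}$ of all words. Fano's inequality for uniform $\sigma$ then gives

$$\frac78\cdot\frac M8\ln N\le4m\nu\gamma^2+\ln2\le8m\nu\gamma^2.\qquad\square$$

**Theorem 5** *The lower bounds of Theorem 1 hold.*

Proof. In both constructions $X=\{1,\dots,d\}$, and $Y$ contains a null outcome at which every action has loss 0. Put $p=\nu/M$. Each word $\sigma$ marks $M$ of the non-null examples. The distribution $P_\sigma$ gives mass $p(1-\gamma)$ to each marked example and mass $p$ to each other non-null example. The remaining mass goes to one null example.

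Two such distributions differ by $p\gamma$ at no more than $2M$ points. Their relative entropy is at most their $\chi^2$ divergence, which is at most $2M(p\gamma)^2/(p/2)=4\nu\gamma^2$.

*Convex losses.* This construction adapts the one used against proper learners in [3,8]. Let $N=\min(q+1,\lfloor1/\nu\rfloor)$ and $M=d$. Let $A$ be the simplex of probability vectors on $N$ outcomes, embedded in $\mathbb R^q$, and let $l(y,a)=a_y$. Let $\mathcal H$ consist of all rules whose values are vertices. No two examples with the same instance are shattered, so $\mathbf{dim_P}(l_{\mathcal H})\le d$.

The word $\sigma$ marks the examples $(x,\sigma_x)$. The non-null mass is at most $N\nu\le1$, and $\tau_\sigma=\nu(1-\gamma)$. The excess risk of any rule $h$ is

$$p\gamma\sum_x(1-h(x)_{\sigma_x}).$$

Let $\hat\sigma_x$ be the index of a largest coordinate of $h(x)$. Each $x$ with $\hat\sigma_x\ne\sigma_x$ contributes at least $p\gamma/2$, so Lemma 7 gives part 3. Taking $q=1$ also gives part 2 for $q=1$.

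*Quasi-convex losses.* Let $q\ge2$ and

$$n=\min\{\lfloor(q+2)/4\rfloor,\ \lfloor\log_2(1/\nu)\rfloor-1\}\ge1.$$

Consider the complete binary tree of depth $n$. We place its leaves on a stretched moment curve, a device from discrete geometry (see e.g. [4]). The $i$th leaf from the left is assigned the number $s=64^i$ and the point $(s,s^2,\dots,s^q)$. Let $A$ be the convex hull of these points.

For a node $v$, let $K_v$ be the convex hull of the points of the leaves that do *not* descend from $v$. The non-null outcomes are the nodes other than the root, and

$$l(v,a)=\mathbf 1\{a\notin K_v\}.$$

This loss is quasi-convex. The set $T(a)=\{v:a\notin K_v\}$ contains the root and is closed under taking ancestors. Points on the moment curve are in convex position, so if $a$ is the point of a leaf, then $T(a)$ is exactly the path to that leaf.

We claim that for every $a\in A$, the set $T(a)$ either contains a leaf or has at least $2n$ nodes. Suppose not. Then the children of nodes of $T(a)$ that lie outside $T(a)$ number $r=|T(a)|+1\le2n$. Call them $v_1,\dots,v_r$ from left to right. They divide the leaves into $r$ consecutive groups, and $a$ lies in every $K_{v_i}$.

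For $1\le i<r$, let $\beta_i$ be the geometric mean of the last number in group $i$ and the first number in group $i+1$. Define monomials in $s$ by

$$e_0=1,\qquad e_{2i-1}=e_{2i-2}\,s/\beta_i,\qquad e_{2i}=e_{2i-1}\,s/\beta_i.$$

Set $e_{-1}=e_{2r-1}=0$, and for $1\le i\le r$ let

$$\phi_i=e_{2i-2}-e_{2i-3}-e_{2i-1}.$$

These polynomials have degree at most $2r-2\le q$, so they define affine functions on $\mathbb R^q$.

At a leaf in group $i$, the sequence $e_0,\dots,e_{2r-2}$ rises by a factor of at least 8 per step up to $e_{2i-2}$, and then falls by a factor of at least 8 per step. Hence at this leaf $\phi_j<0$ for all $j\ne i$, while

$$\sum_j\phi_j\ge e_{2i-2}\big(1-4(8^{-1}+8^{-3}+\cdots)\big)>0.$$

So each $\phi_j$ is negative on $K_{v_j}$, and $\sum_j\phi_j$ is positive on $A$. Evaluating at $a$ gives a contradiction, which proves the claim.

Let $\mathcal H$ consist of all rules whose values are points of leaves. Paths from the root cannot shatter two nodes, so $\mathbf{dim_P}(l_{\mathcal H})\le d$. Take $N=2$ and $M=dn$. Read a word $\sigma$ as $d$ leaves $\sigma_x$, each coded by its $n$ left and right turns. It marks the examples $(x,v)$ with $v$ a non-root node on the path to $\sigma_x$. The non-null mass is at most $d2^{n+1}p\le1$, and $\tau_\sigma=\nu(1-\gamma)$.

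Choosing the leaf $\hat\sigma_x$ at $x$ adds $p\gamma$ to the excess risk for each level at which its path differs from that of $\sigma_x$. The total is at least $p\gamma\,\mathrm{Ham}(\hat\sigma_x,\sigma_x)$.

Now let $h$ be any rule. If $T(h(x))$ contains a leaf, let $\hat\sigma_x$ be that leaf. Then $h(x)$ loses wherever $\hat\sigma_x$ does. Otherwise $T(h(x))$ has at least $2n-1$ non-root nodes, of which at most $n-1$ are marked. So $x$ contributes at least $np$ to the risk, which is as much as any leaf would, and we may choose $\hat\sigma_x$ arbitrarily. Thus Lemma 7 applies and gives part 2.

Finally, part 1 follows from part 2 with $q=k-1$, since these losses have Helly number at most $k$. □

## 7 Conclusion

The factor $\log(1/\nu)$ in the decision theoretic sample size bound is the price of being unable to compromise between actions. A finite Helly number caps that price, and the best general cap is linear in the Helly number. For actions in $\mathbb R^q$, convexity of the loss lowers the cap from about $q$ to about $\log q$.

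These results have several limitations. First, the learner is randomized and far from efficient, and we have made no effort to control the constants. Second, Theorem 1 is a worst case statement over each family of losses. A particular loss may need fewer examples, and we do not characterize the individual losses for which the logarithm can be removed. Third, all of our bounds use the pseudo dimension. We do not know whether they have analogues for classes controlled only by their capacity, such as the compositions studied in [9].

## 8 Appendix

### 8.1 Standard bounds

Let $\mathbf F$ have Vapnik-Chervonenkis dimension at most $d$, where $d\ge1$. By Sauer's lemma it has at most $(eN/d)^d$ traces on $N\ge d$ points. We also use the following facts.

**(A1)** [2] Let $u\ge0$. With probability at least $1-e^{-u}$, every $f\in\mathbf F$ that misses a sample of size $m$ from $P$ has $P(f)\le C(d\ln(e+m/d)+u)/m$.

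**(A2)** [6,9] For a finite measure $Q$, a set $W$ and $\eta>0$, the class $\mathbf F$ can be partitioned into at most $(e+Q(W)/\eta)^{Cd}$ cells, within each of which $Q((f\triangle f')\cap W)\le\eta$. This is the usual bound on covering numbers, applied to $Q$ conditioned on $W$.

**(A3)** (Bernstein's inequality) Let $\hat P$ be the empirical distribution of $n$ draws from $P$, let $\phi$ take values in $\{-1,0,1\}$, and let $x>0$. With probability at least $1-2e^{-x}$,

$$|\hat P\phi-P\phi|\le\sqrt{2xP|\phi|/n}+2x/n.$$

For a set $W$ this implies $|\hat P(W)-P(W)|\le P(W)/2+3x/n$.

### 8.2 Proof of Lemma 5

The three steps follow ideas of [17], [1] and [16], respectively. We write $P$ for $P'$.

First fix a set $R$, and put $\Lambda(R)=d\ln(e+mP(R)/d)$. We claim that for all $u\ge0$,

$$\mathbf{Pr}\big(mP(f_S\cap R)>C(\Lambda(R)+u)\big)\le e^{-u}.\tag{8}$$

This is trivial if $mP(R)\le8(u+1)$. Otherwise at least $mP(R)/2$ sample points fall in $R$, except with probability $e^{-u-1}$. Applying (A1) with parameter $u+1$ to the first $\lceil mP(R)/2\rceil$ of them, under $P$ conditioned on $R$, proves (8).

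Next let $E$ be an event for $S$ of probability $w>0$. Put $p(z)=\mathbf{Pr}(z\in f_S\mid E)$ and $B=d+\ln(1/w)$. For $0<\theta\le1$ let $R=\{p\ge\theta\}$. Conditioning on $E$ increases the probability in (8) by a factor of at most $1/w$. Integrating this tail bound gives

$$\theta\,mP(R)\le\mathbf E[mP(f_S\cap R)\mid E]\le C(\Lambda(R)+1+\ln(1/w))\le CB\ln(e+mP(R)/B).$$

Since $\ln(e+x)\le C(1+x^{1/5})$, it follows that $mP(R)\le CB\theta^{-5/4}$. Therefore

$$\int p^{3/2}\,dP=\frac32\int_0^1\theta^{1/2}P\{p\ge\theta\}\,d\theta\le C\,\frac{d+\ln(1/w)}{m}.\tag{9}$$

Finally, fix an integer $r\ge1$. Let $w_j(z_1,\dots,z_j)=\mathbf{Pr}(z_1,\dots,z_j\in f_S)$, with $w_0=1$, and let $\beta_j=\frac32+\frac j{2r}$. Where $w_j>0$, apply (9) to the event $\{z_1,\dots,z_j\in f_S\}$. Using $\beta_{j+1}\ge3/2$ and $\ln(1/w)\le2r\,w^{-1/(2r)}$, we get

$$\int w_{j+1}^{\beta_{j+1}}\,dP(z_{j+1})\le w_j^{\beta_{j+1}}\cdot C\,\frac{d+\ln(1/w_j)}{m}\le C\,\frac{d+r}{m}\,w_j^{\beta_j}.$$

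Where $w_j=0$ the left side vanishes. Since $S$ and $S'$ are independent and $\beta_r=2$, iterating this inequality gives

$$\mathbf E\big(mP(f_S\cap f_{S'})\big)^r=m^r\int w_r^2\,dP^r\le(C(d+r))^r.$$

As $(d+r)^r/r!\le e^{d+r}$, the expectation in the lemma is at most $e^d\sum_{r\ge0}(c_0Ce)^r$. This is at most $2e^d$ for small enough $c_0$. □

## References

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Proc. Conference on Learning Theory*, 2024.

[2] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, 36(4):929–965, 1989.

[3] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proc. Conference on Learning Theory*, 2020. arXiv:2005.11818.

[4] B. Bukh, P.-S. Loh, and G. Nivasch. Classifying unavoidable Tverberg partitions. *Journal of Computational Geometry*, 8(1), 2017.

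[5] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, 4:387–421, 1989.

[6] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Prob.*, 6(6):899–929, 1978.

[7] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

[8] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy. Revisiting agnostic PAC learning. In *Proc. IEEE Symposium on Foundations of Computer Science*, 2024. arXiv:2407.19777.

[9] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100(1):78–150, 1992.

[10] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *Proc. Conference on Learning Theory*, 2022. arXiv:2111.04746.

[11] K. G. Larsen. Bagging is an optimal PAC learner. In *Proc. Conference on Learning Theory*, 2023.

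[12] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527, 2001.

[13] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[14] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21:291–300, 1946.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[16] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[17] H. U. Simon. An almost optimal PAC algorithm. In *Proc. Conference on Learning Theory*, 2015.
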